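\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\begin{document}

\title{Study of the Exact Limit of Sparse Array Design Under the Maximum Inter-Element Spacing Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The largest number of uniform degrees of freedom (uDOF) permitted by the maximum inter-element spacing constraint (MISC) criterion is determined asymptotically. Every linear array with spacings at most $M$ and with $Q\ge(1+1/e)M$ sensors is shown to have at most $2MQ-2(1-1/e)M^2+2M-1$ uDOF. A new family, termed graded MISC (GMISC), meets this bound up to $o(M^2)$, uniformly in $Q$. The unavoidable loss from $2MQ$ is therefore about $1.264M^2$, whereas the improved MISC array loses $1.5M^2$. The threshold $1+1/e$ cannot be lowered. The GMISC arrays can be made hole-free or, alternatively, given the least possible coupling leakage. The upper bound holds for every $M$, while the construction is asymptotic.
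\end{abstract}
\begin{IEEEkeywords}
Uniform degrees of freedom, sparse array (SA), maximum inter-element spacing constraint, mutual coupling, autocorrelation inequality.
\end{IEEEkeywords}

\section{Introduction}
A sparse array (SA) can resolve more uncorrelated sources than it has sensors, because its covariance matrix samples the difference coarray (DCA). The number of consecutive lags in the DCA, called the uniform degrees of freedom (uDOF), determines how many sources the usual subspace methods can handle. Minimum redundancy arrays~\cite{MRA} and nested arrays~\cite{NESTED} aim at a large uDOF. Coprime arrays~\cite{COPRIME} and super nested arrays~\cite{SNA} also limit the mutual coupling (MC) between nearby sensors.

The maximum inter-element spacing (IES) constraint (MISC) criterion~\cite{MISC} organizes the design around two parameters, the number of sensors $Q$ and the largest IES $M$. Clearly, the uDOF is less than $2MQ$. The original MISC array falls short of this value by about $2M^2$. Shi, Li and de Lamare~\cite{IMISC} reduced the loss to about $3M^2/2$ with the improved MISC (IMISC) array, a concatenation of six uniform linear arrays (ULAs), and left a further reduction of MC as future work. The enhanced MISC (EMISC) array~\cite{EMISC} gains four more uDOF. The coefficient $3/2$ also appears in Wichmann's rulers~\cite{Wichmann} and in the low-redundancy families of~\cite{Linebarger,Zhang}. This raises the question of whether $3/2$ is the limit of the criterion and, if it is not, what the limit is.

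In this work, we show that the limit is $2(1-1/e)$ throughout the range $Q\ge(1+1/e)M$, which contains the operating points $Q\approx2M$ of MISC and $Q\approx3M/2$ of IMISC. The upper bound assumes nothing about the array beyond $Q$ and $M$. It follows from a sharp autocorrelation inequality. The matching graded MISC (GMISC) arrays can be chosen so that each lag within the coupling range occurs exactly once. We also prove that the formula fails below the ratio $1+1/e$.

Three earlier ideas enter the construction. Singer's difference sets~\cite{Singer} were used to build long coarrays in~\cite{RR,Leech,Golay}. Kravitz~\cite{Kravitz} linked autocorrelation integrals to sets in which every lag occurs many times. Lemma~\ref{lem:field} is a version of the finite-field lifting argument of Li, Li and Luo~\cite[Sec.~3]{LLL}, who adapt it from~\cite{cover} to obtain optimal difference bases in finite abelian groups. Our contributions are the upper bound, the extremal sensor density, and a realization of that density on the integers in which every spacing is at most $M$.

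\section{Coarray Concept and Mutual Coupling}
\subsection{Difference Coarray Model}
In units of half a wavelength, an array is a set of integers $\mathbb{L}=\{p_0<p_1<\dots<p_{Q-1}\}$. Its IESs are the numbers $p_{i+1}-p_i$ and its aperture is $\Lambda=p_{Q-1}-p_0$. Its DCA is $\mathbb{D}=\mathbb{L}-\mathbb{L}$, whose elements are called lags. If $L$ is the largest integer with $\{0,\dots,L\}\subseteq\mathbb{D}$, then
\begin{equation}
\text{uDOF}=2L+1 .
\end{equation}
The array is hole-free if $L=\Lambda$. We write $U(Q,M)$ for the largest uDOF of a $Q$-sensor array whose IESs are at most $M$, and we put
\begin{equation}
c_*=1-1/e=0.6321\ldots
\end{equation}

\subsection{Coupling Leakage}
The weight function $w(n)$ counts the ordered pairs of sensors with difference $n$. In the banded model of~\cite{SNA,MISC,IMISC}, two sensors at distance $n$ have coupling coefficient $a_n$, where $a_0=1$ and $a_n=0$ for $n>D$. The integer $D\ge1$ is fixed throughout. The leakage $E$ of the resulting coupling matrix $\mathbf{A}$ satisfies
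\begin{equation}
E^2=\frac{\|\mathbf{A}-\mathrm{diag}(\mathbf{A})\|_F^2}{\|\mathbf{A}\|_F^2}
=\frac{2\sum_{n=1}^D w(n)|a_n|^2}{Q+2\sum_{n=1}^D w(n)|a_n|^2}.
\label{eq:leak}
\end{equation}

\section{Proposed GMISC Array}
In this section, a sensor density is chosen and then converted into an array that misses few lags. The missing lags are supplied at the end by a small number of additional sensors.

\subsection{Density Profile}
A \emph{profile} is a bounded measurable function $f\ge0$ with compact support. It describes an array whose IES near the position $M^2x$ is about $M/f(x)$. Such an array has about $M\int f$ sensors, and the average weight of its lags near $M^2t$ is the continuous function
\begin{equation}
\Phi_f(t)=\int f(x)f(x+t)\,dx .
\end{equation}
For $0<\eta<\ell$, the GMISC profile vanishes outside $[0,\ell]$ and is given there by
\begin{equation}
f_{\ell}(x)=\rho(x)+\frac{1}{e\eta}\mathbf{1}_{[0,\eta]}(x),\qquad
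\rho(x)=\max\{1,\;e^{1-e(\ell-x)}\}.
\label{eq:profile}
\end{equation}
Thus the array begins with a cluster of about $M/e$ sensors, continues with IES close to $M$, and ends with a graded section in which the IES falls from $M$ to $M/e$. Since $\int_0^{1/e}(e^{1-ey}-1)\,dy=1-2/e$,
\begin{equation}
\int f_\ell\le\ell+c_*,\quad\text{with equality if }\ell\ge1/e .
\label{eq:mass}
\end{equation}
Because $\rho\ge1$ is nondecreasing, for $0\le t\le\ell-\eta$ we have
\begin{equation}
\Phi_{f_\ell}(t)\ge\frac1{e\eta}\int_t^{t+\eta}\rho+\int_t^\ell\rho
\ge\frac{\rho(t)}e+\int_t^\ell\rho\ge1 .
\label{eq:cover}
\end{equation}
For the last step, put $y=\ell-t$. The sum equals $e^{-ey}+(1-e^{-ey})$ if $y\le1/e$, and it equals $1+y-1/e$ otherwise.

\subsection{Sensor Locations}
An average weight of one does not by itself prevent a constant proportion of holes. The following result, proved in Appendix~\ref{app:real}, places the sensors so that the holes are confined to a few residue classes while the IES constraint is respected.

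\begin{proposition}\label{prop:real}
Let $S$ be a finite union of disjoint nondegenerate closed intervals, and let $f$ be a profile that vanishes outside $S$ and has $\inf_Sf>1$. Let $K\subset(0,\infty)$ be a nonempty compact set on which $\Phi_f>1$. For every $\varepsilon>0$ there are an integer $m$ and a set $\mathcal{E}$ of at most $\varepsilon m$ residues modulo $m$ such that, for all large $M$, some array has the following properties.
\begin{enumerate}
\item It has at most $(\int f+\varepsilon)M$ sensors, and any two of them are more than $D$ apart.
\item It consists of one subarray for each interval $[x_1,x_2]$ of $S$. This subarray has IESs at most $M$, and its end sensors are within $\varepsilon M^2$ of $x_1M^2$ and $x_2M^2$.
\item Every integer in $M^2K$ whose residue is not in $\mathcal{E}$ is a lag.
\end{enumerate}
\end{proposition}

We call an array an \emph{$(\ell,\eta)$-frame with modulus $m$} if it satisfies two conditions.
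\begin{itemize}
\item It has at most $(\ell+1)M$ sensors, its IESs lie in $(D,M]$, and $|\Lambda-\ell M^2|\le\eta M^2$.
\item Its holes in $[\eta M^2,(\ell-\eta)M^2]$ lie in at most two \emph{periodic sets}. Each of these is the intersection of a subinterval of length at most $15M^2$ with at most $\eta m$ residue classes modulo $m$.
\end{itemize}

\begin{lemma}\label{lem:frame}
Let $1/\eta\ge100$ be an integer. Suppose that $\ell\in[1/4,15]$ is a multiple of $\eta$, or that $\ell>15$ and $\ell M^2$ is an integer. If $M$ is large in terms of $D$ and $\eta$, there is an $(\ell,\eta)$-frame with at most $(\ell+c_*+17\eta)M$ sensors, whose modulus is bounded in terms of $D$ and $\eta$.
\end{lemma}
\begin{IEEEproof}
For each of the finitely many $\ell\le15$, apply Proposition~\ref{prop:real} to $(1+\eta)f_\ell$ with $K=[\eta,\ell-\eta]$ and $\varepsilon=\eta/2$, using (\ref{eq:mass}) and (\ref{eq:cover}).

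For $\ell>15$, let $f$ be the restriction of $f_{15}$ to $S=[0,1]\cup[3,5]\cup[10,15]$, so that $\int f=8+c_*$. Then $\Phi_f\ge1$ on $K=[\eta,4]\cup[6,15-\eta]$. Indeed, for $t$ in $[0,4]$, $[6,10]$ and $[10,14]$, it suffices to integrate over $x$ in $[10,11]$, $[4,5]$ and $[0,1]$, respectively. For $t\ge14$ the restriction does not affect (\ref{eq:cover}).

Apply Proposition~\ref{prop:real} to $(1+\eta)f$ with $\varepsilon=\eta/2$, and move the third subarray to the right by $(\ell-15)M^2$. A lag of at most $4M^2$ cannot join the third subarray to another one, so it is preserved. A lag of at least $6M^2$ must do so, and it grows by $(\ell-15)M^2$. Hence the holes in $[\eta M^2,4M^2]$ and in $[(\ell-9)M^2,(\ell-\eta)M^2]$ lie in two periodic sets.

Fill the first empty stretch from the left with a ULA of spacing $M-1$, and the second with a ULA of spacing $M$. In each case, stop when the remaining gap is less than $2M$, and bisect that gap with one sensor. The first ULA has $M$ consecutive sensors in $[1.5M^2,2.5M^2]$, and they represent all residues modulo $M$. Given an integer $n\in[4M^2,(\ell-8)M^2]$, one of them, say $x$, therefore has $x+n$ in the residue class of the second ULA. Since $5.5M^2\le x+n\le(\ell-5.5)M^2$, the point $x+n$ is a sensor. Thus $n$ is a lag.

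The two ULAs use at most $(\ell-8+2\eta)M+O(1)$ sensors, which gives the stated total.
\end{IEEEproof}

As in IMISC, a larger aperture is eventually obtained just by lengthening a central ULA of spacing $M$. A \emph{GMISC array} is a frame from Lemma~\ref{lem:frame} completed by the next lemma, which is proved in Appendix~\ref{app:comp}.

\begin{lemma}\label{lem:comp}
There is an absolute constant $C_1$ with the following property. Let $\eta\le(60D)^{-2}$ and $\ell\ge1/4$, and let $M$ be large in terms of $D$, $\eta$ and $m$. By adding at most $C_1D\sqrt\eta\,M$ sensors, any $(\ell,\eta)$-frame with modulus $m$ can be turned into an array with IESs at most $M$ and $L\ge(\ell-\eta)M^2-1$. We may require this array to be hole-free. Alternatively, we may require $w(1)=\dots=w(D)=1$.
\end{lemma}

\section{Analysis of GMISC}
In this section, we derive the uDOF of GMISC, prove that it is asymptotically optimal, and examine the weight function.

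\subsection{Achievable uDOF}
\begin{theorem}\label{thm:ach}
For every $D$ and $\varepsilon>0$ there is $M_0$ such that, whenever $Q\ge M\ge M_0$, some $Q$-sensor array with IESs at most $M$ has
\begin{equation}
\text{\rm uDOF}\ge2MQ-(2c_*+\varepsilon)M^2 .
\end{equation}
The array can be chosen hole-free. It can instead be chosen with $w(1)=\dots=w(D)=1$.
\end{theorem}
\begin{IEEEproof}
Take $1/\eta$ to be a large integer. Let $\ell$ be the largest value allowed in Lemma~\ref{lem:frame} with $\ell+c_*+17\eta+C_1D\sqrt\eta\le Q/M$. It exists because $Q/M-c_*\ge1/e>1/4$. Lemmas~\ref{lem:frame} and~\ref{lem:comp} give an array with at most $Q$ sensors and
\[
L\ge MQ-\big(c_*+O(D\sqrt\eta)\big)M^2 .
\]
In the hole-free case, put the unused sensors at vacant positions inside the aperture. In the other case, append them with spacing $M$.
\end{IEEEproof}

\subsection{Upper Bound on the uDOF}
\begin{theorem}\label{thm:conv}
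For all positive integers $M$ and $Q\ge(1+1/e)M$,
\begin{equation}
U(Q,M)\le2MQ-2c_*M^2+2M-1 .
\label{eq:conv}
\end{equation}
Consequently, as $M\to\infty$, uniformly over $Q\ge(1+1/e)M$,
\begin{equation}
U(Q,M)=2MQ-2\Big(1-\frac1e\Big)M^2+o(M^2).
\label{eq:main}
\end{equation}
\end{theorem}

The proof rests on the following inequality, which is sharp by (\ref{eq:mass}) and (\ref{eq:cover}).

\begin{lemma}\label{lem:auto}
Let $f$ be a profile with $f\ge1$ almost everywhere on $[0,\ell]$ and $f=0$ elsewhere. Suppose that $\kappa=\int f\ge1+1/e$. If $\Phi_f\ge1$ on $[0,\lambda]$, then $\lambda\le\kappa-c_*$.
\end{lemma}
\begin{IEEEproof}
Assume that $g=\lambda-\kappa+1>1/e$, so that $\lambda>2/e$. Put $\delta=\ell-\lambda$, which is positive because $\Phi_f(\ell)=0$. We have
\begin{equation}
g+(\kappa-\ell)+\delta=1 ,
\label{eq:budget}
\end{equation}
and hence $\delta<1-1/e<2/e$. Define $h=1/e-\delta/2>0$ and $T=\delta+h$. Then $2T=2/e+\delta<\ell$.

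Let $\gamma=f-1$ on $[0,\ell]$. Let $\alpha$ and $\beta$ be the images of the measures $\gamma(x)\,dx$ and $\gamma(\ell-x)\,dx$ on $[0,\ell/2]$ under the map $x\mapsto\min\{x,T\}$. They are nonnegative measures on $[0,T]$, and their total masses satisfy $|\alpha|+|\beta|=\kappa-\ell$. On $[0,T)$, the convolution $\alpha*\beta$ has density $k(t)=\int_0^t\gamma(x)\gamma(\ell-t+x)\,dx$. For $\delta\le t<T$, expanding $f=1+\gamma$ gives
\[
1\le\Phi_f(\ell-t)=t+\alpha([0,t])+\beta([0,t])+k(t).
\]
By (\ref{eq:budget}), this is the same as
\begin{equation}
k(t)\ge g-(t-\delta)+\alpha((t,T])+\beta((t,T]).
\label{eq:key}
\end{equation}
In particular, $k(\delta)>0$, so $\alpha\ne0$. By continuity, we can choose $s>0$ such that
\[
s\int e^{sz}\,d\alpha(z)=1 .
\]
Write $y=s\int e^{sz}\,d\beta(z)$ and $\tau=s\delta$.

Multiply (\ref{eq:key}) by $s^2e^{s(t-\delta)}$ and integrate over $[\delta,T)$. The left side is at most $s^2e^{-\tau}\int e^{st}\,d(\alpha*\beta)(t)=e^{-\tau}y$. On the right side,
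\begin{align*}
s^2\int_0^h(g-t)e^{st}\,dt&=e^{sh}\big(1+s(g-h)\big)-1-sg,\\
s^2\int_\delta^Te^{s(t-\delta)}\alpha((t,T])\,dt&=s\int\big(e^{s(z-\delta)}-1\big)_+\,d\alpha(z)\ge e^{-\tau}-s|\alpha| ,
\end{align*}
and the term containing $\beta$ is likewise at least $e^{-\tau}y-s|\beta|$. The unknown $y$ cancels. Using (\ref{eq:budget}) and $g-h>\delta/2$, we obtain
\begin{equation}
F:=e^{sh}\Big(1+\frac\tau2\Big)-s+\tau-1+e^{-\tau}<0,
\qquad\text{where } sh=\frac se-\frac\tau2>0 .
\label{eq:F}
\end{equation}

If $\tau\ge4$, then $e^{sh}\ge1+sh$ gives $F\ge3sh+3\tau/2-s=(3/e-1)s>0$, contrary to (\ref{eq:F}).

If $\tau\le4$, apply $e^z\ge ez$ with $z=sh+\ln(1+\tau/2)$. This gives
\[
F\ge\psi(\tau):=\tau-1+e^{-\tau}-e\Big(\frac\tau2-\ln\Big(1+\frac\tau2\Big)\Big).
\]
Here $\psi(0)=0$. From $e^\tau\ge1+\tau+\tau^2/2$ we get
\[
\psi'(\tau)=1-e^{-\tau}-\frac{e\tau}{2(2+\tau)}
\ge\tau\,\frac{2(2+\tau)^2-e(2+2\tau+\tau^2)}{2(2+\tau)(2+2\tau+\tau^2)} .
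\]
The last numerator is a concave quadratic. Its values at $0$ and $4$ are $8-2e>0$ and $72-26e>0$. Therefore $\psi\ge0$ on $[0,4]$, which again contradicts (\ref{eq:F}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:conv}]
Take an array with $p_0=0$ and IESs at most $M$. We may assume $L\ge M-1$, since (\ref{eq:conv}) is otherwise immediate. Define
\[
f(x)=\big|\{p\in\mathbb{L}:\ p\le M^2x<p+M\}\big| .
\]
The IES constraint gives $f\ge1$ on $[0,(\Lambda+M)/M^2)$, and $f$ vanishes elsewhere. Moreover, $\int f=Q/M$ and
\[
\Phi_f(t)=\frac1{M^2}\sum_{n\in\Z}w(n)\big(M-|M^2t-n|\big)_+ .
\]
For every real $z$ we have $\sum_n(M-|z-n|)_+=M^2$. If $0\le z\le L-M+1$, only terms with $|n|\le L$ occur, and these have $w(n)\ge1$. Thus $\Phi_f\ge1$ on $[0,(L-M+1)/M^2]$. Lemma~\ref{lem:auto} yields $L\le MQ-c_*M^2+M-1$, which is (\ref{eq:conv}). Together with Theorem~\ref{thm:ach}, this proves (\ref{eq:main}).
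\end{IEEEproof}

\subsection{Range of Validity}
The condition on $Q/M$ in Theorem~\ref{thm:conv} is best possible.

\begin{proposition}\label{prop:thr}
For every $\kappa\in[1,1+1/e)$ there is $\delta>0$ such that $U(Q,M)\ge2MQ-(2c_*-\delta)M^2$ for $Q=\lceil\kappa M\rceil$ and all large $M$.
\end{proposition}
\begin{IEEEproof}
Let $\ell=\kappa-c_*\in[1/e,2/e)$. Fix $x_1,x_2$ with $\ell-1/e<x_1<x_2<1/e$, and let $\eta<\ell-x_2$. Both $\rho(x_1)-1$ and $\sigma=\int_0^{\ell-x_2}(\rho-1)$ are positive. In (\ref{eq:cover}), the first factor $\rho(x)$ was replaced by $1$. Retaining it shows that $\Phi_{f_\ell}\ge1+\sigma$ on $[0,x_2]$.

Choose $0<\xi<\min\{1,\rho(x_1)-1\}$ with $(1-\xi)^2(1+\sigma)\ge1$, and put $f=f_\ell-\xi\mathbf{1}_{[x_1,x_2]}$. Then $f\ge1$ on $[0,\ell]$. Since $f\ge(1-\xi)f_\ell$, we have $\Phi_f\ge1$ on $[0,x_2]$. For $x_2<t\le\ell-\eta$, the estimate (\ref{eq:cover}) applies to $f$ unchanged. The mass $\kappa'=\kappa-\xi(x_2-x_1)$ of $f$ does not depend on $\eta$.

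Fix $\theta\in(1,2)$ with $\theta\kappa'<\kappa$. Apply Proposition~\ref{prop:real} to $(1+\eta)f(x/\theta)$ with $K=[\theta\eta,\theta(\ell-\eta)]$ and $\varepsilon=\eta/2$. For small $\eta$, this gives a $(\theta\ell,\theta\eta)$-frame whose completion by Lemma~\ref{lem:comp} has at most $\kappa M$ sensors and $L\ge\theta(\ell-\eta)M^2-1$. As $\theta(\ell-\eta)>\kappa-c_*$ for small $\eta$, the claim follows.
\end{IEEEproof}

\subsection{Weight Function}
Any array with $L\ge D$ has $w(n)\ge1$ for $1\le n\le D$. By (\ref{eq:leak}), the second variant in Theorem~\ref{thm:ach} therefore has exactly the least leakage among all $Q$-sensor arrays with $L\ge D$. This leakage is $O(Q^{-1/2})$. In IMISC and EMISC, $w(2)\approx Q/3$, so the leakage does not tend to zero when $a_2\ne0$.

The two variants cannot be merged when $D\ge3$, by the classical argument that rules out long perfect rulers. Suppose that a hole-free array with $p_0=0$ and $\Lambda>10$ has $w(1)=w(2)=w(3)=1$. Up to reflection, the lags $\Lambda-1$, $\Lambda-2$ and $\Lambda-4$ successively force sensors at $1$, $\Lambda-2$ and $4$. Every way of producing the lag $\Lambda-5$ then repeats one of the lags $1,2,3$.

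\section{Numerical Comparison}
Table~\ref{tab} collects the leading terms. At the IMISC ratio $Q=3M/2$, the limit (\ref{eq:main}) is about $0.771Q^2$, compared with $0.667Q^2$ for IMISC. The bound (\ref{eq:conv}) can also be used at practical sizes. For $Q=100$ and $M=68$, IMISC has $6599$ uDOF and no array has more than $7889$.

\begin{table}[ht]
\centering
\caption{uDOF and weights for large $M$}
\label{tab}
\begin{tabular}{llcc}
\toprule
Array & uDOF & $w(1)$ & $w(2)$\\
\midrule
MISC~\cite{MISC} & $2MQ-2M^2+O(M)$ & $1$ & $\approx M$\\
IMISC~\cite{IMISC} & $2MQ-\frac32M^2-M+3$ & $2$ & $\approx M/2$\\
EMISC~\cite{EMISC} & $2MQ-\frac32M^2-M+7$ & $1$ & $\approx M/2$\\
GMISC, low-MC variant & $2MQ-2c_*M^2+o(M^2)$ & $1$ & $1$\\
Any array with $Q\ge(1+1/e)M$ & $\le2MQ-2c_*M^2+2M-1$ & & \\
\bottomrule
\end{tabular}
\end{table}

When $M$ is free, the choice $M=\lfloor Q/(2c_*)\rfloor$ in Theorem~\ref{thm:ach} gives
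\[
\text{uDOF}\ge\Big(\frac{e}{2(e-1)}-o(1)\Big)Q^2=(0.7909\ldots-o(1))\,Q^2 ,
\]
even for hole-free arrays. This exceeds Wichmann's hole-free coefficient $2/3$. It also exceeds the coefficient $0.758$ obtained, with holes allowed, from the improvement of Golay's construction in~\cite{GGTW}. This choice of $M$ lies outside the range of Theorem~\ref{thm:conv}, and we do not claim that it is optimal. For unconstrained arrays, Leech's upper bound is about $0.822Q^2$~\cite{Leech}.

\section{Conclusion}
For $Q\ge(1+1/e)M$, the largest uDOF under the MISC criterion is $2MQ-2(1-1/e)M^2+o(M^2)$, and the threshold is sharp. The limit is attained by hole-free arrays and by arrays of minimum coupling leakage. The construction involves random choices and requires very large $M$, so it does not replace IMISC at the sizes used in practice. It remains open to find small closed-form arrays that follow the profile (\ref{eq:profile}), and to evaluate the limit below the threshold.

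\appendices
\section{Realization of a Profile by ULAs}\label{app:real}
Two lemmas precede the proof of Proposition~\ref{prop:real}. The first is the lifting argument of~\cite[Sec.~3]{LLL} and~\cite{cover}, in the form needed here. Its proof is included for completeness.

\begin{lemma}\label{lem:field}
Let finitely many indices $k$ have weights $\omega_k\in(0,1]$, and let some ordered pairs of distinct indices be grouped into classes. Assume that the pairs within a class are disjoint, that no unordered pair occurs in two classes, and that $\sum\omega_k\omega_{k'}\ge1$ over the pairs $(k,k')$ of each class. Given $\varepsilon'>0$, for every large prime $q$ there are $d$ and sets $G_k\subseteq\F_q^{2d}$ of size $\lceil\omega_kq\rceil q^{d-1}$ such that, for each class, the union of the sets $G_k-G_{k'}$ misses at most $\varepsilon'q^{2d}$ points.
\end{lemma}
\begin{IEEEproof}
Choose independent uniformly random sets $S_k\subseteq\F_q$ of size $\lceil\omega_kq\rceil$. A \emph{vertex} is a pair $(k,a)$ with $a\in S_k$. A \emph{cell} consists of a class and an element $z\in\F_q$. Its edges join $(k,a)$ to $(k',a')$ whenever $(k,k')$ is in the class and $a-a'=z$. The edges of a cell are disjoint, and no edge lies in two cells.

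The count $|S_k\cap(z+S_{k'})|$ is hypergeometric with mean at least $\omega_k\omega_{k'}q$. By Hoeffding's inequality~\cite{Hoeffding}, it falls $q^{2/3}$ below its mean with probability at most $\exp(-2q^{1/3})$. We can therefore fix the $S_k$ so that each cell has at least $q-O(q^{2/3})$ edges. In any cell with more than $q$ edges, keep only $q$.

Let $n$ be the number of cells and let $V=\F_q\times(\F_q^2)^n$, with one plane for each cell. Assign distinct lines through the origin of this plane to the edges of the cell. For an edge $xy$, let $H_{xy}\subset V$ be the $2n$-dimensional preimage of its line. Let $U_x$ be the intersection of the spaces $H_{xy}$ over all edges at $x$, with $U_x=V$ if there are none. Each plane contributes a line or the whole plane to $U_x$, so $\dim U_x>n$. The ends of an edge $xy$ are restricted to the same line only in the cell of $xy$. Hence $U_x+U_y=H_{xy}$.

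Independently for each vertex $x$, choose $n$ independent uniform vectors in $U_x$, and let $W_x\subseteq U_x$ be an $n$-dimensional subspace containing them. We have $W_x+W_y=H_{xy}$ if three events occur: the vectors of $x$ are linearly independent, they span $H_{xy}/U_y$, and the vectors of $y$ span $H_{xy}/W_x$. In a space of dimension at most $n$, $n$ uniform vectors fail to span with probability at most $1/(q-1)$. The same bound holds for their linear dependence in a space of dimension at least $n$. This controls the first two events. Given these, $U_y$ maps onto the $n$-dimensional space $H_{xy}/W_x$, so it also controls the third. Thus $W_x-W_y=H_{xy}$ with probability at least $1-3/(q-1)$.

Put $d=n+1$ and $G_k=\bigcup_{a\in S_k}\{a\}\times W_{(k,a)}\subseteq\F_q\times V$. Each successful edge in the cell of $z$ covers $\{z\}\times H_{xy}$. Distinct lines meet only at the origin, so the expected proportion of $\{z\}\times V$ that is covered is at least
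\[
\big(q-O(q^{2/3})\big)\Big(1-\frac3{q-1}\Big)\frac{q-1}{q^2}=1-O(q^{-1/3}).
\]
The number of classes does not depend on $q$. Hence, for some choice, the missed proportions of all classes sum to $O(q^{-1/3})$.
\end{IEEEproof}

The second lemma describes the cross-lags of two ULAs with nearly equal spacings. Let $R$ be a multiple of $r!$ and put $C=2r^2R$. For distinct $i,j\in\{1,\dots,r\}$ and $\mathbf{u}=(u,u')\in\Z^2$, define
\[
\langle\mathbf{u}\rangle_p=u(p+Ri)-u'(p+Rj),\qquad
\mathbf{b}=-\frac R{i-j}(j,i),\qquad \mathbf{c}=\frac R{i-j}(1,1).
\]
The vectors $\mathbf b$ and $\mathbf c$ are integral, and
\begin{equation}
\langle\mathbf{b}\rangle_p=Rp,\qquad\langle\mathbf{c}\rangle_p=R^2,\qquad\det(\mathbf{b},\mathbf{c})=\frac{R^2}{i-j}.
\label{eq:bc}
\end{equation}

\begin{lemma}\label{lem:digit}
If $p>C$ is coprime to $R$, every integer is congruent modulo $p^2$ to $\langle\mathbf{u}\rangle_p$ for some integer vector $\mathbf{u}\in[-C,p+C]^2$.
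\end{lemma}
\begin{IEEEproof}
A common prime factor of $p+Ri$ and $p+Rj$ would divide $R(i-j)$, and hence both $R$ and $p$. So every integer has the form $\langle\mathbf{u}\rangle_p$. By (\ref{eq:bc}), the vectors $(p,0)-i\mathbf{b}$ and $(0,p)+j\mathbf{b}$ are mapped to $p^2$ and $-p^2$. The entries of $i\mathbf{b}$ and $j\mathbf{b}$ are at most $C/2$ in absolute value. The two vectors are therefore independent and span a parallelogram inside $[-C,p+C]^2$. Reduce $\mathbf{u}$ into this parallelogram.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:real}]
The parameters are chosen in the order $r,R,N,q,p$. None of them depends on $M$.

\emph{Step 1: Types.} Take $r$ large with $r_0=r+D-1$ prime, and put $v=r_0^2+r_0+1\ge r^2$. By Singer's theorem~\cite{Singer}, there are $r+D$ residues modulo $v$ whose differences give every nonzero residue once. Delete $D$ of them, including a member of each pair with difference $1,\dots,D$. Let $s_1,\dots,s_r$ represent the remaining residues. The differences $s_i-s_j$ with $i\ne j$ are distinct modulo $v$ and avoid $-D,\dots,D$. For large $r$ they miss at most $\varepsilon v/2$ residues. Choose a multiple $R$ of $r!$ with
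\begin{equation}
(1+1/R)(1+4/R)\int f<\int f+\varepsilon .
\label{eq:R}
\end{equation}

\emph{Step 2: Blocks.} For large $N$, call an integer $k$ a \emph{block} if $[k/N,(k+1)/N]\subseteq S$. Let $f_k>1$ be the mean of $f$ on this interval, and put $\omega_k=f_k\sqrt{v/N}\le1$. Set $f_k=0$ for all other $k$. Let $\mathcal{N}$ be the set of integers within distance $2$ of $NK$. All of them are positive when $N$ is large.

The step function with values $f_k$ tends to $f$ in $L^2$, so its autocorrelation tends uniformly to $\Phi_f$. Consequently, there is $\xi>0$ such that, for all large $N$,
\[
\frac1N\sum_kf_kf_{k-n}\ge1+\xi\qquad(n\in\mathcal{N}).
\]
Give each block an independent uniform \emph{type} in $\{1,\dots,r\}$. For $n\in\mathcal{N}$ and $i\ne j$, let the class $(n,i,j)$ consist of the pairs of blocks $(k,k')$ with $k-k'=n$ and types $(i,j)$. The sum of $\omega_k\omega_{k'}$ over this class has mean at least $(v/r^2)(1+\xi)\ge1+\xi$. It depends on $O(N)$ types, and changing one type changes it by $O(1/N)$. By the bounded differences inequality~\cite{McDiarmid}, it is below $1$ with probability exponentially small in $N$. There are $O(N)$ classes, so we can fix $N>4/\varepsilon$ and types for which every class sum is at least $1$.

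The pairs in a class are disjoint because $i\ne j$. No unordered pair lies in two classes because $n>0$. Apply Lemma~\ref{lem:field} with $\varepsilon'=\varepsilon/(4|\mathcal{N}|)$ and a prime $q>R$ so large that $|G_k|<(1+1/R)\omega_kq^d$ for all blocks. Write the points of $\F_q^{2d}$ as $(g^{(0)},\dots,g^{(d-1)})$ with $g^{(l)}\in\F_q^2$.

\emph{Step 3: Integer offsets.} Let $p$ be large and coprime to $R$, and put $m=vp^{2d}$. For $g=(g_1,g_2)\in\F_q^2$, with entries read in $\{0,\dots,q-1\}$, define
\[
T_i(g)=\{g_1Rp+g_2R^2+qt(p+Ri):\ t\in\Z,\ -2C\le t\le p/q+2C\}.
\]
For a block $k$ of type $i$, let
\[
B_k=\bigcup_{g\in G_k}\Big\{s_i+v\sum_{l=0}^{d-1}p^{2l}z_l:\ z_l\in T_i(g^{(l)})\Big\}.
\]
This set has at most $|G_k|(p/q+4C+1)^d$ elements. After adding integers congruent to $s_i$ modulo $v$ if necessary, for large $p$ we have
\begin{equation}
f_k\sqrt{m/N}\le|B_k|\le(1+1/R)f_k\sqrt{m/N}.
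\label{eq:Bk}
\end{equation}

Fix $i\ne j$. For each residue modulo $p^2$, select one vector $\mathbf{u}$ by Lemma~\ref{lem:digit} and call $\langle\mathbf{u}\rangle_p$ a \emph{digit}. Its \emph{label} is the vector $\gamma\in\F_q^2$ with $\mathbf{u}\equiv\gamma_1\mathbf{b}+\gamma_2\mathbf{c}\pmod q$. The label exists and is unique by (\ref{eq:bc}), since $q>R$. If $\gamma=g-g'$, then
\[
\mathbf{u}=(g_1-g_1')\mathbf{b}+(g_2-g_2')\mathbf{c}+q(t,t')
\]
for integers $t,t'\in[-2C,p/q+2C]$. By (\ref{eq:bc}), the digit then lies in $T_i(g)-T_j(g')$.

An \emph{$(i,j)$-word} is an integer $s_i-s_j+v\sum_{l=0}^{d-1}p^{2l}\delta_l$ in which each $\delta_l$ is a digit. These words represent, once each, the residues modulo $m$ that are congruent to $s_i-s_j$ modulo $v$. The label of a word is the list of the labels of its digits. If $k,k'$ have types $i,j$ and this label lies in $G_k-G_{k'}$, then the word lies in $B_k-B_{k'}$ as an integer.

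For large $p$, a given label belongs to at most $((p+2C)/q+1)^{2d}\le2(p/q)^{2d}$ of the $(i,j)$-words. Hence, for each class $(n,i,j)$, at most $2\varepsilon'p^{2d}$ of these words lie in none of the sets $B_k-B_{k'}$ of the class. Let $\mathcal{E}$ consist of the residues of all such words, together with the residues represented by no word. Then
\[
|\mathcal{E}|\le|\mathcal{N}|r^2\cdot2\varepsilon'p^{2d}+\varepsilon m/2\le\varepsilon m .
\]

\emph{Step 4: Interleaved ULAs.} Now let $M\to\infty$. Implied constants may depend on all previous choices. Choose $P\equiv1\pmod R$ with $P=M/\sqrt{Nm}+O(1)$. For a block $k$ of type $i$, list $B_k$ as $b_0,b_1,\dots$, and choose integers $\sigma_k(b_l)$ such that
\begin{equation}
b_l+mR^2\sigma_k(b_l)=\frac{l}{|B_k|}\,m(P+Ri)+O(1).
\label{eq:sigma}
\end{equation}
Thus $-O(1)\le\sigma_k(b)\le P/R^2+O(1)$. Place a sensor at each of the points
\begin{equation}
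x(k,b,u)=mkP^2+b+mR^2\sigma_k(b)+mu(P+Ri),\qquad b\in B_k,\quad u\in\Z\cap\Big[-\frac{2P}R,\,P+\frac{2P}R\Big].
\label{eq:pos}
\end{equation}
Each block is a union of $|B_k|$ ULAs with a common spacing, and (\ref{eq:sigma}) interleaves them evenly. By (\ref{eq:Bk}), its IESs are
\[
mP/|B_k|+O(1)\le M/f_k+O(1)<M .
\]
Up to $O(M)$, block $k$ extends from $(k-2/R)M^2/N$ to $(k+1+2/R)M^2/N$. Consecutive blocks therefore overlap, and property 2) follows. The sensor count in 1) follows from (\ref{eq:R}) and (\ref{eq:Bk}). A sensor in a block of type $i$ is congruent to $s_i$ modulo $v$. Since $v>D$, Step~1 shows that distinct sensors are more than $D$ apart.

\emph{Step 5: Lags.} Let $z\in M^2K$ be an integer whose residue is not in $\mathcal{E}$. Then $z\equiv y\pmod m$ for some $(i,j)$-word $y$. Lemma~\ref{lem:digit}, applied with $P$, gives
\[
z=y+m\big(nP^2+\langle(u,u')\rangle_P\big),\qquad u,u'\in[-C,P+C].
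\]
As $|\langle(u,u')\rangle_P|\le P^2+O(P)$, we have $|n-Nz/M^2|\le1+o(1)$, so $n\in\mathcal{N}$. By the definition of $\mathcal{E}$, there are a pair $(k,k')$ in the class $(n,i,j)$ and elements $b\in B_k$, $b'\in B_{k'}$ with $y=b-b'$. The integer
\[
h=\frac{R\,(\sigma_k(b)-\sigma_{k'}(b'))}{i-j}
\]
satisfies $|h|\le P/R+O(1)$. Hence $u-h$ and $u'-h$ lie in the range allowed in (\ref{eq:pos}). Direct substitution gives
\[
x(k,b,u-h)-x(k',b',u'-h)=z,
\]
because the terms containing $h$ cancel those containing $\sigma_k$ and $\sigma_{k'}$. This proves 3).
\end{IEEEproof}

\section{Completion of the Consecutive Part of the DCA}\label{app:comp}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:comp}]
Translate the frame so that it spans $[0,\Lambda]$. The holes are filled by small arrays of nested type~\cite{NESTED}, which we call patches.

Suppose that the lags to be supplied lie in an interval $J$ and in a set $Z$ of residues modulo $H$. Choose an integer $\tau$, and let $X$ contain one representative of each class $\tau-z$ with $z\in Z$. Let $I$ be an interval containing $X$, and put $Y=(\tau+H\Z)\cap(I+J)$. Then every required lag lies in $Y-X$.

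For a periodic set, take $H=m\lceil M/(m\sqrt\eta)\rceil$, so that $|Z|\le\eta H$. For a full interval of length at most $2\eta M^2$, use all residues to the modulus $H'=\lceil\sqrt\eta M\rceil$. In every application below, $I$ has length $o(M^2)$. Each patch therefore has $O(\sqrt\eta M)$ sensors, with an absolute implied constant.

\emph{Hole-free variant.} Patch the two periodic sets and the intervals $[1,\eta M^2]$ and $[(\ell-\eta)M^2,\Lambda]$. In each patch, take $\tau=\Lambda$, use least nonnegative representatives for $X$, and discard the points of $Y$ outside $[0,\Lambda]$. For a required lag $n\le\Lambda$, the representative $x$ of $\Lambda-n$ satisfies $x+n\le\Lambda$, so no needed point is discarded. The aperture is unchanged, no IES increases, and no hole remains.

\emph{Low-MC variant.} Here $X$ is spread out. Given a multiple $x_0$ of $H$, represent the class of $z\in[0,H)$ by
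\[
x_0+z+2H\big(z\bmod(D+1)\big).
\]
These points lie in $I=[x_0,x_0+(2D+1)H]$ and are more than $D$ apart.

Treat the two periodic sets in turn. Each time, choose $x_0$ so that $I$ ends between $M$ and $M+H$ to the left of the current array. The interval $I+J$ does not depend on $\tau$. It lies more than $D$ to the right of $I$, because $J\subset[\eta M^2,\infty)$, and its $D$-neighborhood has length at most $16M^2$. By the IES constraint, at least $(\ell-\eta-16)M-2$ sensors of the frame lie outside this neighborhood, so at most $18M$ lie inside. An earlier patch contributes fewer than $M$ further sensors. These sensors exclude at most $19(2D+1)M<60DM\le H$ residues $\tau$. We can thus choose $\tau$ so that $Y$ is more than $D$ away from all existing sensors.

Next put $H_0=(2D+2)H'$, so that $D<H_0\le M$. Form the spread patch with modulus $H'$ for $J=[H_0,\eta M^2]$. Its set $Y$ lies at least $H'>D$ to the right of $X$. Translate this whole patch so that it starts at distance $M$ beyond the right end of the array.

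At this point all IESs exceed $D$. Divide each IES larger than $M$ into the fewest possible nearly equal parts of size at most $M$. These parts are at least $\lfloor M/2\rfloor>D$. Such IESs occur only outside $[0,\Lambda]$, in a region of total length $\eta M^2+o(M^2)$, so $O(\eta M)$ sensors suffice.

Finally, append the IES sequence
\[
M,1,M,2,\dots,M,H_0 .
\]
It uses $2H_0=O(D\sqrt\eta M)$ sensors and supplies the lags $1,\dots,H_0$. Every integer in $[0,(\ell-\eta)M^2]$ is now a lag. The only IESs not exceeding $D$ are $1,\dots,D$. Each occurs once, and no two of them are adjacent. Therefore $w(1)=\dots=w(D)=1$.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{MRA} A. T. Moffet, ``Minimum-redundancy linear arrays,'' \emph{IEEE Trans. Antennas Propag.}, vol.~16, pp.~172--175, 1968.
\bibitem{NESTED} P. Pal and P. P. Vaidyanathan, ``Nested arrays: A novel approach to array processing with enhanced degrees of freedom,'' \emph{IEEE Trans. Signal Process.}, vol.~58, pp.~4167--4181, 2010.
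\bibitem{COPRIME} P. P. Vaidyanathan and P. Pal, ``Sparse sensing with co-prime samplers and arrays,'' \emph{IEEE Trans. Signal Process.}, vol.~59, pp.~573--586, 2011.
\bibitem{SNA} C.-L. Liu and P. P. Vaidyanathan, ``Super nested arrays: Linear sparse arrays with reduced mutual coupling, Part I: Fundamentals,'' \emph{IEEE Trans. Signal Process.}, vol.~64, pp.~3997--4012, 2016.
\bibitem{MISC} Z. Zheng, W.-Q. Wang, Y. Kong, and Y. D. Zhang, ``MISC array: A new sparse array design achieving increased degrees of freedom and reduced mutual coupling effect,'' \emph{IEEE Trans. Signal Process.}, vol.~67, pp.~1728--1741, 2019.
\bibitem{IMISC} W. Shi, Y. Li, and R. C. de Lamare, ``Study of novel sparse array design based on the maximum inter-element spacing criterion,'' arXiv:2208.09574, 2022.
\bibitem{EMISC} X. Sheng, D. Lu, Y. Li, and R. C. de Lamare, ``Study of enhanced MISC-based sparse arrays with high uDOFs and low mutual coupling,'' arXiv:2309.09044, 2023.
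\bibitem{Wichmann} B. Wichmann, ``A note on restricted difference bases,'' \emph{J. London Math. Soc.}, vol.~38, pp.~465--466, 1963.
\bibitem{Linebarger} D. A. Linebarger, I. H. Sudborough, and I. G. Tollis, ``Difference bases and sparse sensor arrays,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, pp.~716--721, 1993.
\bibitem{Zhang} S. Zhang, Z. Zhou, G. Cui, X. Tang, and P. Fan, ``Enhanced low-redundancy restricted array for direction of arrival estimation,'' arXiv:2208.05263, 2022.
\bibitem{Singer} J. Singer, ``A theorem in finite projective geometry and some applications to number theory,'' \emph{Trans. Amer. Math. Soc.}, vol.~43, pp.~377--385, 1938.
\bibitem{RR} L. R\'edei and A. R\'enyi, ``On the representation of the numbers $1,2,\dots,N$ by means of differences,'' \emph{Mat. Sbornik}, vol.~24(66), pp.~385--389, 1949.
\bibitem{Leech} J. Leech, ``On the representation of $1,2,\dots,n$ by differences,'' \emph{J. London Math. Soc.}, vol.~31, pp.~160--169, 1956.
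\bibitem{Golay} M. J. E. Golay, ``Notes on the representation of $1,2,\dots,n$ by differences,'' \emph{J. London Math. Soc. (2)}, vol.~4, pp.~729--734, 1972.
\bibitem{Kravitz} N. Kravitz, ``Generalized difference sets and autocorrelation integrals,'' \emph{Acta Arith.}, vol.~199, pp.~199--219, 2021.
\bibitem{LLL} S. Li, Y. Li, and G. Luo, ``Asymptotically optimal difference bases in finite abelian groups,'' arXiv:2612.50646.
\bibitem{cover} ``Asymptotically optimal binary linear coverings,'' preprint, Dec. 2026, as cited in~\cite{LLL}.
\bibitem{GGTW} B. Georgiev, J. G\'omez-Serrano, T. Tao, and A. Z. Wagner, ``Mathematical exploration and discovery at scale,'' arXiv:2511.02864, 2025.
\bibitem{Hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.
\bibitem{McDiarmid} C. McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}, Cambridge Univ. Press, 1989, pp.~148--188.
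\end{thebibliography}
\end{document}
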